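# When Vanilla Stochastic Gradient Push Survives Random Gossip: Sharp Convergence Analysis without Uniform Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient push (SGP) is a basic method for decentralized learning over directed networks. Its convergence theory requires every window of a fixed number of rounds to connect the network. Random gossip violates this requirement, and guarantees for random directed graphs have so far needed a modified algorithm. We determine how unmodified SGP behaves on i.i.d. random networks. Each network has an index $\kappa$, the tail index of its inverse push-sum weights. For convex objectives with $\nu$-Hölder gradients, SGP with suitable step sizes converges almost surely if $\nu<\kappa$. If $\nu>\kappa$, there is such an objective on which it diverges almost surely under every nonincreasing, nonsummable schedule. When the gradient noise has $\mathfrak p$ moments, the optimal exponent of the convergence rate is $\min\{1-\frac1{\mathfrak p},\frac{\kappa}{1+\kappa},1-\frac\nu\kappa\}$ on every network. We also give upper and lower bounds for nonconvex objectives. For smooth objectives and uniform push gossip on a large complete graph, the exponent approaches $1-\ln 2\approx0.307$, well below the usual $1/2$.

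## 1 Introduction

We study the decentralized minimization problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where node $i$ can query only stochastic gradients of $f_i$ and all messages are one-way. The standard tool for one-way communication is push-sum (Kempe et al., 2003). Each node forwards shares of a vector and of a scalar weight, and uses their ratio as its estimate. Interleaving push-sum with gradient steps gives SGP (Nedić and Olshevsky, 2015, 2016), which has been used to train deep networks at scale (Assran et al., 2019). These analyses and their refinements (Lin and Liu, 2022; Nguyen and He, 2026) assume *uniform connectivity*: the links used in each window of a fixed length form a strongly connected graph. This assumption bounds the weights away from zero.

Push-sum was designed for random gossip, in which each node chooses its recipient at random. A node may then receive nothing for arbitrarily long, so uniform connectivity fails almost surely. Averaging still works (Bénézit et al., 2010; Rezaienia et al., 2017), but optimization is harder because the gradient step is divided by the weight. Rezaienia et al. (2017) bounded the expected logarithm of the inverse weights and left optimization on random graphs for future work. The closest subsequent result is that of Rezaeinia et al. (2025), who proved almost sure convergence and an $\mathcal O(T^{-1/2})$ rate for a *modified* subgradient-push method on convex objectives. To our knowledge, it has remained open whether, and how fast, the original algorithm converges.

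Our starting point is an idea from heavy-tailed optimization. Yamada et al. (2026), following Fatkhullin et al. (2025), analyze SGD without clipping by matching the Hölder exponent of the objective to the available moments of the noise. Fractional moments then take the place of the variance. Work on decentralized heavy-tailed optimization places the tails in the gradient oracle and controls them by normalization or clipping (Wang et al., 2026; Armacki et al., 2026). We observe that SGP under random gossip creates heavy tails by itself, even when the oracle noise is bounded, and we apply exponent matching to these tails.

**Table 1:** Guarantees for gradient-push methods. "C." and "N.C." denote convex (objective gap) and nonconvex (squared gradient norm). Our rates hold with any fixed probability below one.

| Reference | Function | Smoothness | Random graphs | Unmodified | Rate |
|---|---|---|---|---|---|
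| Nedić and Olshevsky (2015) | C. | nonsmooth | × | ✓ | $\mathcal O(T^{-1/2}\log T)$ |
| Lin and Liu (2022) | C. | nonsmooth | × | ✓ | $\mathcal O(T^{-1/2})$ |
| Rezaeinia et al. (2025) | C. | nonsmooth | ✓ | × | $\mathcal O(T^{-1/2})$ |
| **Ours** (Theorems 3.1, 3.2) | C. | Hölder, $\nu\in[0,1]$ | ✓ | ✓ | $T^{-\min\{1-\frac1{\mathfrak p},\frac\kappa{1+\kappa},1-\frac\nu\kappa\}+o(1)}$, tight |
| Assran et al. (2019) | N.C. | $L$-smooth | × | ✓ | $\mathcal O((nT)^{-1/2})$ |
| **Ours** (Theorems 3.3, 3.4) | N.C. | Hölder, $\nu\in(0,1]$ | ✓ | ✓ | $T^{-\min\{\frac\nu{1+\nu},1-\frac\nu\kappa\}+o(1)}$ |
| **Ours** (Proposition 3.2) | N.C. | $L$-smooth | ✓ | × | $\mathcal O((nT)^{-1/2})$ |

We make three contributions.

1. We prove that vanilla SGP converges on every i.i.d. network with $\nu<\kappa$, for convex and nonconvex objectives (Theorems 3.1 and 3.3). We do not assume bounded gradients or bounded iterates. Since $\kappa>0$ always holds, Lipschitz convex objectives are covered on every network.
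2. We prove lower bounds on each individual network (Theorems 3.2 and 3.4). They identify $\nu=\kappa$ as the threshold for convergence and determine the exponent of the convex rate. All nodes have the same objective in these lower bounds.
3. We evaluate $\kappa$ for standard protocols (Section 4). We also show that a small change in where gradients are evaluated removes the dependence on $\kappa$ (Proposition 3.2).

## 2 Preliminaries

**Notation.** Let $n\ge2$ and $[n]:=\{1,\dots,n\}$. The entry $(A_t)_{ij}$ is the share that node $j$ sends to node $i$ in round $t$. We write $A_{t:k}:=A_{t-1}\cdots A_k$, with $A_{t:t}=I$. A *schedule* is a deterministic sequence $1\ge\eta_0\ge\eta_1\ge\dots\ge0$ with $\eta_0>0$. A run of $T$ rounds corresponds to $\eta_t=0$ for $t\ge T$. We use the conventions $0^0=1$ and $s/0=\infty$, and write $f^\star:=\inf f$. The positive constants $C$ and $c$ may change between lines.

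> **Algorithm 1: Vanilla SGP**
>
> **Require:** $x_{0,i}:=x_0\in\mathbb R^d$ and $w_{0,i}:=1$ for $i\in[n]$; a schedule $(\eta_t)$
>
> **for** $t=0,1,\dots$, at every node $i$:
>
> 1. $z_{t,i}:=x_{t,i}/w_{t,i}$ and $g_{t,i}:=\nabla f_i(z_{t,i})+\xi_{t,i}$
> 2. $x_{t+1,i}:=\sum_j(A_t)_{ij}(x_{t,j}-\eta_tg_{t,j})$
> 3. $w_{t+1,i}:=\sum_j(A_t)_{ij}w_{t,j}$

A bar denotes an average over nodes. As in Assran et al. (2019), we measure performance at $\bar x_t$. We set
$$m_t:=\min_iw_{t,i},\qquad e_t:=\max_i\|z_{t,i}-\bar x_t\|,\qquad w_t(S):=\sum_{i\in S}w_{t,i}.$$

**Assumption 2.1.** The matrices $A_t$ are i.i.d. and column-stochastic, with positive diagonals. Their nonzero entries are at least $a\in(0,1)$, and $\mathbb E[A_0]$ is irreducible.

**Assumption 2.2.** There are $\nu\in[0,1]$ and $L>0$ such that $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|^\nu$ for all $i,x,y$. When $\nu=0$, each $f_i$ is convex and $\nabla f_i$ is a fixed measurable choice of subgradient.

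**Assumption 2.3.** Let $\mathcal A:=\sigma(A_0,A_1,\dots)$, and let $\mathcal F_t$ be generated by $\mathcal A$ and the noise before round $t$. Given $\mathcal F_t$, the vectors $\xi_{t,1},\dots,\xi_{t,n}$ are independent and centered. Moreover, $\mathbb E[\|\xi_{t,i}\|^{\mathfrak p}\mid\mathcal F_t]\le\sigma^{\mathfrak p}$, where $\mathfrak p\in(1,2]$ and $\nu+1\le\mathfrak p$.

Assumption 2.1 is in force throughout, and we call the law of $A_0$ the *network*. It implies $\sum_iw_{t,i}=n$ and $\bar x_{t+1}=\bar x_t-\eta_t\bar g_t$. Assumption 2.2 ranges from Lipschitz convex objectives ($\nu=0$) to $L$-smooth objectives ($\nu=1$). Assumption 2.3 is the noise model of Yamada et al. (2026) and includes bounded variance.

A nonempty proper subset $S\subset[n]$ is *starved* in round $t$ if $(A_t)_{ij}=0$ for all $i\in S$ and $j\notin S$. Let $\mathcal I_{S,k}$ be the event that $S$ is starved in rounds $0,\dots,k-1$.

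**Definition 2.1.** A *witness* for $s>0$ is a triple $(S,k,\theta)$ with $k\ge1$ and $\theta\in(0,1)$ such that
$$\mathbb P\big(\mathcal I_{S,k}\cap\{w_k(S)\le\theta\}\big)\ge\theta^s .$$
The *index* $\kappa$ of the network is the infimum of the numbers $s$ that have a witness, with $\inf\emptyset=\infty$.

Every $s>\kappa$ has a witness, since $\theta^s$ decreases in $s$.

### 2.1 Tools for the analysis of random gossip

The first lemma is standard; see Yamada et al. (2026, Lemmas 2.1 and 2.2). The other two are proved in Appendix A.

**Lemma 2.1.** (i) Under Assumption 2.2 with $\nu>0$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L{1+\nu}\|y-x\|^{1+\nu}.$$
(ii) For $q\in(1,2]$ and Euclidean vectors $x\neq0$ and $y$,
$$\|x+y\|^q\le\|x\|^q+q\|x\|^{q-2}\langle x,y\rangle+2^{2-q}\|y\|^q.$$

Part (ii) gives $\mathbb E\|x+\xi\|^q\le\|x\|^q+2\mathbb E\|\xi\|^q$ for centered $\xi$. By induction, $\mathbb E[\|\bar\xi_t\|^{\mathfrak p}\mid\mathcal F_t]\le\sigma_n^{\mathfrak p}:=2\sigma^{\mathfrak p}/n^{\mathfrak p-1}$.

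**Lemma 2.2.** There is an integer $B$ such that $A_{B:0}$ is entrywise positive with positive probability. Let $\tau_{t,k}:=(1-a^B)^N$, where $N$ counts the integers $j\ge0$ for which $k+(j+1)B\le t$ and $A_{k+(j+1)B:k+jB}$ is entrywise positive. Then $\mathbb E[\tau_{t,k}]\le C\lambda_0^{t-k}$ for some $\lambda_0\in(0,1)$, and
$$e_t\le\frac2{m_t}\sum_{k<t}\tau_{t,k}\,\eta_k\sum_i\|g_{k,i}\|.\tag{1}$$

**Lemma 2.3.** Let $p_0:=\max_S\mathbb P(\mathcal I_{S,1})$. Then $\kappa\ge\log p_0/\log a>0$. Moreover, $\sup_t\mathbb E[m_t^{-s}]$ is finite for $0<s<\kappa$ and infinite for $s>\kappa$.

Lemma 2.2 is a random version of the usual perturbed push-sum estimate (Nedić and Olshevsky, 2015). Lemma 2.3 shows that $\kappa$ is the tail index of the inverse weights.

## 3 Main Results

### 3.1 Incompatibility between mean-square analysis and random gossip

In terms of the ratio $z_{t,i}$, the local update is a gradient step of length $\eta_t/w_{t,i}$. When $\kappa<\infty$, this length has a power tail. A starved node overshoots, evaluates a larger gradient, and overshoots again.

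The following problem exploits this feedback. Let
$$\varphi(r):=\frac{\max\{r,0\}^{1+\nu}}{1+\nu}\quad(\text{with }\varphi'(0)=0),\qquad h(v):=\int_0^v\min\{1,\max\{r,0\}\}\,dr.$$
For $0<\epsilon\le1/n$, give every node the objective
$$F_\epsilon(u,v):=\varphi(u)+\varphi(-u)+\varphi(2u-v)+\varphi(-2u-v)+\epsilon h(v).\tag{2}$$
Start at $x_0=(0,2)$ and let $\xi_{t,i}=(\pm1,0)$ with independent fair signs. The function $F_\epsilon$ is convex, has minimum $0$ at the origin, and satisfies Assumption 2.2 with $L=13$.

**Proposition 3.1.** Let $\nu=1$ and $\kappa<\infty$, and consider problem (2) with $\epsilon=1/n$. For any schedules with $\eta_{T-1}\ge1/T$, the expected gap $\mathbb E[f(\bar x_T)-f^\star]$ grows faster than every power of $T$.

The proof is in Appendix B.5. It rules out the usual guarantees in expectation, so we work in probability. We control $e_t$ by an envelope that depends only on the matrices. For $K\ge1$, define
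$$E_t:=\frac K{m_t}\sum_{k<t}\tau_{t,k}\,\eta_k\max\{1,E_k\}^\nu .\tag{3}$$
The next lemma, proved in Appendix B.1, is the basis of both upper bounds.

**Lemma 3.1.** Let $\nu<s<\kappa$, and let $\beta>0$ satisfy $\beta\ge\nu$. Put
$$\psi(e):=\min\{e^\beta,e^\nu\},\qquad \Xi:=\sum_t\eta_t\psi(E_t),\qquad\alpha_\beta:=\min\{1+\beta,\,1+s,\,s/\nu\}.$$
Then $\mathbb E[\min\{1,\Xi\}]\le C\sum_t\eta_t^{\alpha_\beta}$, where $C$ does not depend on the schedule. If the right-hand side is finite, then $\Xi<\infty$ almost surely and $E_t\to0$ in probability.

### 3.2 Convex Case

Define
$$r^\star:=\min\Big\{1-\frac1{\mathfrak p},\ \frac\kappa{1+\kappa},\ 1-\frac\nu\kappa\Big\},$$
where the last two entries equal $1$ if $\kappa=\infty$.

**Theorem 3.1 (Convergence of Vanilla SGP for Convex Functions).** Let each $f_i$ be convex, and let $x^\star$ minimize $f$. Suppose that Assumptions 2.1–2.3 hold and $\nu<\kappa$. Fix $s\in(\nu,\kappa)$ and put $\alpha:=\min\{\mathfrak p,1+s,s/\nu\}>1$.

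(i) For every schedule and every $R\ge1$,
$$\mathbb P\Big(\sum_t\eta_t\big(f(\bar x_t)-f^\star\big)>R^2\Big)\le\frac{3\|x_0-x^\star\|^2}{R^2}+C\sum_t\eta_t^\alpha .$$
Here $C\ge1$ depends only on the network, $s,\nu,\mathfrak p,L,\sigma$, and $\max_i\|\nabla f_i(x^\star)\|$.

(ii) If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^\alpha<\infty$, then $\bar x_t$ converges almost surely to a minimizer. Every $z_{t,i}$ converges in probability to the same point.

In particular, let $\delta\in(0,1)$ and run $T$ rounds with the constant step $\eta=(\delta/(2CT))^{1/\alpha}$. With probability at least $1-\delta$,
$$\frac1T\sum_{t<T}\big(f(\bar x_t)-f^\star\big)=\mathcal O\big(T^{-(1-1/\alpha)}\big).$$

The proof is in Appendix B.2. Letting $s$ approach $\kappa$ gives every exponent below $r^\star$. The next theorem shows that neither the condition $\nu<\kappa$ nor this exponent is an artifact of the analysis.

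**Theorem 3.2 (Lower Bounds for Convex Functions).** Fix any network. The following statements hold for convex problems that satisfy Assumptions 2.2 and 2.3 with $d=2$, $f_1=\dots=f_n$, $L\le13$, $\sigma\le1$, and $\|x_0-x^\star\|\le2$.

(i) If $\nu>\kappa$, there is a problem on which $f(\bar x_t)\to\infty$ almost surely for every schedule with $\sum_t\eta_t=\infty$.

(ii) Let $r\in(0,1)$ with $r>r^\star$. For every sufficiently large $T$, there is a problem such that, for every schedule, with probability at least $1/2$,
$$f(x)-f^\star\ge\tfrac12T^{-r}\quad\text{for all }x\in\operatorname{conv}\{\bar x_0,\dots,\bar x_T\}.$$

The proof is in Appendix B.6. Part (ii) covers the last iterate, the best iterate, and every weighted average. At the boundary $\nu=\kappa$, it excludes every polynomial rate.

### 3.3 Nonconvex Case

Here we need a mild condition on heterogeneity. It follows from the bounded-dissimilarity assumption of Assran et al. (2019).

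**Assumption 3.1.** We have $f^\star>-\infty$, and there is $\zeta>0$ with $\|\nabla f_i(x)\|\le\zeta(1+\|\nabla f(x)\|)$ for all $i$ and $x$.

**Theorem 3.3 (Convergence of Vanilla SGP for Nonconvex Functions).** Suppose that Assumptions 2.1–2.3 and 3.1 hold and $0<\nu<\kappa$. Fix $s\in(\nu,\kappa)$ and put $\alpha':=\min\{1+2\nu,1+s,s/\nu\}$. For every schedule and every $R\ge1$,
$$\mathbb P\Big(\sum_t\eta_t\|\nabla f(\bar x_t)\|^2>4R^2\Big)\le\frac{f(x_0)-f^\star+2L\sigma_n^{1+\nu}\sum_t\eta_t^{1+\nu}}{R^2}+C\sum_t\eta_t^{\alpha'},$$
where $C$ depends only on the network and $s,\nu,\mathfrak p,L,\sigma,\zeta$.

In particular, for every $\delta\in(0,1)$ and $r<\min\{\frac\nu{1+\nu},1-\frac\nu\kappa\}$, a suitable constant step gives $\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|^2=\mathcal O(T^{-r})$ with probability at least $1-\delta$.

The proof is in Appendix B.3. Suppose that $\nu=1$ and $\kappa>2$. With $\eta=\sqrt{n/T}$ and $s>2$, the last term vanishes as $T\to\infty$. The theorem then gives the linear speedup $\mathcal O((nT)^{-1/2})$ for large $T$, with a constant that does not depend on the network.

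**Theorem 3.4 (Lower Bound for Finding Stationary Points).** Fix any network, $\nu\in(0,1]$, and $r\in(0,1)$ with $r>1-\nu/\kappa$. For every $T$, there is a problem satisfying Assumptions 2.2, 2.3, and 3.1, with $d=3$, $f_1=\dots=f_n$, $L\le14$, $\|\xi_{t,i}\|\le1$, and $f(x_0)-f^\star\le3$, such that
$$\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|^2\ge T^{-r}$$
with probability $1-o(1)$, uniformly over constant steps $\eta\in(0,1]$.

The proof is in Appendix B.7. Thus the exponent in Theorem 3.3 is exact whenever $\kappa\le\nu(1+\nu)$. For $\nu=1$, this problem meets every assumption of Assran et al. (2019) except uniform connectivity. Their rate therefore fails on every network with $\kappa<2$.

**Comparison with Rezaeinia et al. (2025).** That work avoids small weights by modifying subgradient-push. Our results show what a modification gains. For Lipschitz convex objectives, none is needed for convergence, but one is needed for the rate $T^{-1/2}$ when $\kappa<1$. For smooth objectives with $\kappa<1$, one is needed for convergence itself. A safeguard in the same spirit extends to all our settings and leaves the communication unchanged.

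**Proposition 3.2.** Fix $0<\theta_0\le a^B$. In Algorithm 1, set $z_{t,i}:=z_{t-1,i}$ whenever $w_{t,i}<\theta_0$. Then Theorems 3.1 and 3.3 hold on every network with $\kappa$ replaced by $\infty$.

The proof is in Appendix B.8.

**Analytical framework.** From Yamada et al. (2026) we take the use of Lemma 2.1 together with moments whose order is matched to the tail. The average $\bar x_t$ plays the role of their auxiliary momentum sequence. The new difficulty is that the heavy-tailed factor $1/w_{t,i}$ is correlated in time and multiplies a gradient that it has itself enlarged. Lemma 3.1 resolves this feedback into additive shocks of size $(\eta_t/w_{t,i})^{\nu/(1-\nu)}$, to which a fractional moment applies.

## 4 Examples

**Synchronous push gossip.** Consider a $D$-regular, $D$-edge-connected graph with $D\ge2$. In each round, every node keeps one half and sends the other half to an independent, uniformly chosen neighbor. On the complete graph, this is the protocol of Kempe et al. (2003) without self-addressed messages. If $j\notin S$ has $d_j$ neighbors in $S$, then Bernoulli's inequality gives
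$$\mathbb P(\mathcal I_{S,1})=\prod_{j\notin S}\Big(1-\frac{d_j}D\Big)\le\Big(1-\frac1D\Big)^{\sum_{j\notin S}d_j}\le\Big(1-\frac1D\Big)^D,$$
with equality for singletons. Lemma 2.3 with $a=1/2$ and the witness $(\{i\},1,1/2)$ yield
$$\kappa=D\log_2\frac D{D-1}.$$
For $L$-smooth objectives and bounded variance, the exact exponent is therefore $1-1/\kappa$ in both the convex and the nonconvex case.

| Graph | $\kappa$ | Exponent |
|---|---|---|
| Ring | $2$ | $1/2$ |
| Two-dimensional torus | $\approx1.660$ | $\approx0.398$ |
| Complete graph, $n\to\infty$ | $1/\ln2\approx1.443$ | $1-\ln2\approx0.307$ |

Denser graphs have worse exponents here, because a node is more likely to receive nothing in a given round.

**One message per round.** Suppose that in each round a single random node sends one half to another node. Let $o_i$ and $\iota_i$ be the probabilities that node $i$ sends and receives, respectively. Restricting to the event that $i$ receives nothing gives
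$$\mathbb E[w_{t,i}^{-s}]\ge\big(1-\iota_i+o_i(2^s-1)\big)^t .$$
By Lemma 2.3, $\kappa\le\min_i\log_2(1+\iota_i/o_i)$. Since $\sum_i\iota_i=\sum_io_i$, we have $\kappa\le1$. Vanilla SGP thus has no polynomial rate for smooth convex objectives on any such network. If some node sends more often than it receives, then $\kappa<1$ and SGP can diverge almost surely.

## 5 Conclusion

The behavior of vanilla SGP on an i.i.d. network is governed by the Hölder exponent $\nu$ of the gradients and the tail index $\kappa$ of the inverse weights. We proved convergence for $\nu<\kappa$, divergence for $\nu>\kappa$, and the exact exponent of the convex rate. The constants depend on the network and have not been optimized. We have not determined subpolynomial factors, convergence without a rate at $\nu=\kappa$, or the exact nonconvex exponent for $\nu<1$ and $\kappa>\nu(1+\nu)$.

## References

- A. Armacki, H. Cai, and A. H. Sayed. Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping. arXiv:2610.10527, 2026.
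- M. Assran, N. Loizou, N. Ballas, and M. Rabbat. Stochastic gradient push for distributed deep learning. *ICML*, 2019.
- F. Bénézit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli. Weighted gossip: Distributed averaging using non-doubly stochastic matrices. *ISIT*, 2010.
- I. Fatkhullin, F. Hübler, and G. Lan. Can SGD handle heavy-tailed noise? arXiv preprint, 2025.
- D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.
- Y. Lin and J. Liu. Subgradient-push is of the optimal convergence rate. arXiv:2203.16623, 2022.
- A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Transactions on Automatic Control*, 2015.
- A. Nedić and A. Olshevsky. Stochastic gradient-push for strongly convex functions on time-varying directed graphs. *IEEE Transactions on Automatic Control*, 2016.
- T. Nguyen and T. He. Optimizing stochastic gradient push under broadcast communications. arXiv:2604.15549, 2026.
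- P. Rezaeinia, B. Gharesifard, and T. Linder. Distributed optimization with uncertain communications. *IEEE Transactions on Automatic Control*, pp. 2746–2753, 2025.
- P. Rezaienia, B. Gharesifard, T. Linder, and B. Touri. Push-sum on random graphs. arXiv:1708.00915, 2017.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- M. Wang, Z. Liu, and L. Luo. Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. arXiv:2601.11435, 2026.
- R. Yamada, N. Sato, and H. Iiduka. Vanilla SGD with momentum survives heavy-tailed noise: Convergence analysis without gradient clipping or normalization. *UAI*, 2026.

## A Proofs of Lemmas in Section 2

### A.1 Proof of Lemma 2.2

List the pairs $(i,j)$ with $\mathbb E[(A_0)_{ij}]>0$, and repeat the list $n-1$ times. Let $B$ be the total length. With positive probability, the $k$-th listed entry is positive in the $k$-th round for every $k\le B$. Irreducibility and the positive diagonals then make $A_{B:0}$ entrywise positive. Disjoint blocks are independent, so $\mathbb E[\tau_{t,k}]$ decays geometrically in $t-k$.

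Let $\Delta_{t,i}:=x_{t,i}-w_{t,i}\bar x_t$, and write $\|\Delta\|_1:=\sum_i\|\Delta_i\|$. We have $\Delta_0=0$ and
$$\Delta_{t+1}=A_t\big(\Delta_t-\eta_t(g_t-w_t\bar g_t)\big).$$
The array $g_t-w_t\bar g_t$ sums to zero and has norm at most $2\|g_t\|_1$.

Column-stochastic matrices preserve zero sums and do not increase $\|\cdot\|_1$. An entrywise positive product $M$ of $B$ matrices has entries at least $a^B$. On zero-sum arrays it acts as the nonnegative matrix $M-a^B\mathbf 1\mathbf 1^\top$, whose column sums are at most $1-a^B$. Hence
$$\|\Delta_t\|_1\le2\sum_{k<t}\tau_{t,k}\eta_k\|g_k\|_1.\tag{4}$$
Since $z_{t,i}-\bar x_t=\Delta_{t,i}/w_{t,i}$, inequality (1) follows. ∎

### A.2 Proof of Lemma 2.3

Irreducibility gives $p_0<1$. A witness for $s$ has $\theta\ge a^k$, because $w_k(S)\ge a^k$. Thus $a^{ks}\le\theta^s\le p_0^k$, which proves the lower bound on $\kappa$.

Let $M[S]$ denote a principal submatrix, and let $|M|$ be the sum of the entries of a nonnegative matrix. While $S$ is starved, taking the submatrix on $S$ commutes with taking products. In particular, $w_k(S)=|A_{k:0}[S]|$ on $\mathcal I_{S,k}$. We also have $|MM'|\le|M||M'|$ and $|A_t[S]M|\le|M|$.

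Consequently, $j$ consecutive copies of the event in a witness $(S,k,\theta)$ for $s$, starting at time $t$, have probability at least $\theta^{sj}$ and imply
$$|A_{t+jk:t}[S]|\le\theta^j.\tag{5}$$
This bound persists for as long as $S$ remains starved.

**The case $s>\kappa$.** Take a witness for some $s'\in(\kappa,s)$. By (5), $\mathbb E[m_{jk}^{-s}]\ge\theta^{-j(s-s')}\to\infty$.

**The case $s<\kappa$.** Choose $s<s_1<s_2<\kappa$, and put $X_{S,k}:=\mathbf 1_{\mathcal I_{S,k}}/w_k(S)$. Since $s_2$ has no witness, $\mathbb P(X_{S,k}\ge x)\le x^{-s_2}$ for $x>1$. Hence $\mathbb E[X_{S,k}^{s_1}]\le C$ uniformly in $S$ and $k$. Hölder's inequality gives
$$\delta_k:=\max_S\mathbb E[X_{S,k}^s]\le Cp_0^{k(1-s/s_1)}\to0.$$
We can therefore choose integers $0=\ell_0<\dots<\ell_n$ with $a^{-s\ell_j}\delta_{\ell_{j+1}-\ell_j}\le1/(n2^{n+1})$ for all $j<n$.

Let $t\ge\ell_n$, and let $i$ attain the minimum $m_t$. The support of row $i$ of $A_{t:t-\ell}$ is nonempty and nondecreasing in $\ell$. By the pigeonhole principle, for some $j<n$ it equals the same set $S$ at $\ell_j$ and $\ell_{j+1}$. We have $m_t\ge a^{\ell_j}w_{t-\ell_j}(S)$.

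If $S=[n]$, then $m_t\ge a^{\ell_n}$. Otherwise $S$ is starved in rounds $t-\ell_{j+1},\dots,t-\ell_j-1$, since an incoming link would enlarge the support. In that case,
$$m_t\ge a^{\ell_j}\,\big|A_{t-\ell_j:t-\ell_{j+1}}[S]\big|\;m_{t-\ell_{j+1}} .$$
The matrices in these rounds are independent of $m_{t-\ell_{j+1}}$. Summing over the at most $n2^n$ pairs $(j,S)$ yields
$$\mathbb E[m_t^{-s}]\le a^{-s\ell_n}+\tfrac12\max_{k<t}\mathbb E[m_k^{-s}].$$
Since $m_t\ge a^t$, induction gives $\mathbb E[m_t^{-s}]\le2a^{-s\ell_n}$ for all $t$. ∎

## B Proofs of Lemmas and Theorems in Section 3

### B.1 Proof of Lemma 3.1

Choose $s'\in(s,\kappa)$ and $j\ge\max\{1,ss'/(s'-s)\}$. Put $\lambda:=\lambda_0^{1/(3j)}$ and
$$Z_t:=\frac K{m_t}\sum_{k<t}\tau_{t,k}\lambda^{-2(t-k)},\qquad\tilde\eta_t:=\max_{k\le t}\lambda^{t-k}\eta_k,\qquad y_t:=\tilde\eta_tZ_t.$$
Since $\tau_{t,k}\le1$, Lemma 2.2 gives $\|\tau_{t,k}\|_{L^j}\le C\lambda^{3(t-k)}$. The sum in $Z_t$ is therefore bounded in $L^j$. Lemma 2.3 and Hölder's inequality now give $\mathbb E[y_t^s]\le C\tilde\eta_t^s$. Note also that $\eta_t\le\tilde\eta_t\le1$ and $\sum_t\tilde\eta_t^{\alpha_\beta}\le(1-\lambda)^{-1}\sum_t\eta_t^{\alpha_\beta}$.

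**Removing the feedback.** Let $P_0:=1$ and $P_{t+1}:=\max\{\lambda P_t,\max\{1,E_t\}^\nu\}$. For $k<t$,
$$\max\{1,E_k\}^\nu\le\lambda^{-(t-k-1)}P_t,\qquad\eta_k\le\lambda^{-(t-k)}\tilde\eta_t.$$
Substituting into (3) gives $E_t\le y_t\lambda P_t$.

Define $J_t:=0$ if $y_t\le1$ and $J_t:=y_t^{\nu/(1-\nu)}$ if $y_t>1$. The latter is read as $\infty$ when $\nu=1$. If $y_t\le1$, then $E_t\le\lambda P_t$. If $y_t>1$ and $\nu<1$, then
$$E_t^\nu\le J_t^{1-\nu}(\lambda P_t)^\nu\le\max\{J_t,\lambda P_t\}.$$
In all cases,
$$\max\{1,E_t\}^\nu\le P_{t+1}\le\max\{1,\lambda P_t,J_t\}.\tag{6}$$

Put $Q_t:=P_t\mathbf 1\{P_t>1\}$. By (6), $Q_{t+1}\le\lambda Q_t+J_t$. Moreover,
$$\psi(E_t)\le\min\{1,y_t\}^\beta+Q_t+J_t .$$
Indeed, if $P_t=1$ and $y_t\le1$, then $E_t\le y_t$. Otherwise the right-hand side of (6) is at most $Q_t+J_t$.

Let $H_t:=\tilde\eta_t(\min\{1,y_t\}^\beta+J_t)$. Unroll the recursion for $Q_t$ and use the monotonicity of the schedule. For every $t_1$, this gives
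$$\sum_{t\ge t_1}\eta_t\psi(E_t)\le\frac{Q_{t_1}+2\sum_{t\ge t_1}H_t}{1-\lambda}.\tag{7}$$

**Taking a fractional moment.** Let $q:=\min\{1,s(1-\nu)/\nu\}$, so that $q+s=\min\{1+s,s/\nu\}$. If $\nu<1$, then $J_t^q\le y_t^s$, and hence
$$\min\{1,\tilde\eta_tJ_t\}\le\tilde\eta_t^{\,q}y_t^s.$$
This also holds for $\nu=1$, where $q=0$ and the left-hand side is $\mathbf 1\{y_t>1\}$. In addition, $\min\{1,y_t\}^\beta\le y_t^{\min\{\beta,s\}}$. Therefore
$$\mathbb E[\min\{1,H_t\}]\le C\tilde\eta_t^{\alpha_\beta}.$$
The first claim follows from (7) with $t_1=0$, since $Q_0=0$ and $\min\{1,\cdot\}$ is subadditive.

Now suppose that $\sum_t\eta_t^{\alpha_\beta}<\infty$. Then $\sum_t\min\{1,H_t\}<\infty$ almost surely, so $\sum_{t\ge t_1}H_t<\infty$ for some random $t_1$. Every $E_t$ and $P_t$ is finite, so (7) gives $\Xi<\infty$.

Finally, $y_t\to0$ in probability, and $E_t\le y_t$ when $P_t=1$. It remains to show that $\mathbb P(P_t>1)\to0$. If $\nu=1$, then almost surely $J_t=0$ for all large $t$, and (6) gives $P_t=1$ eventually. If $\nu<1$, then $q>0$, and (6) with Markov's inequality gives
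$$\mathbb P(P_t>1)\le\sum_{k<t}\mathbb P(\lambda^{t-1-k}J_k>1)\le C\sum_{k<t}\lambda^{q(t-1-k)}\tilde\eta_k^s\to0.\qquad∎$$

### B.2 Proof of Theorem 3.1

We first compare $e_t$ with its envelope. Write $[X]_{\mathfrak p}:=\mathbb E[\|X\|^{\mathfrak p}\mid\mathcal A]^{1/\mathfrak p}$.

**Lemma B.1.** Let $R\ge1$. Let $\rho$ be an $(\mathcal F_t)$-stopping time such that $\max_i\|\nabla f_i(\bar x_t)\|\le GR$ for $t<\rho$. Take $K:=2n(1+G+L+\sigma)$ in (3), and put $\hat e_t:=e_t\mathbf 1\{t<\rho\}/R$. Then
$$[\hat e_t]_{\mathfrak p}\le E_t,\qquad[g_{t,i}\mathbf 1\{t<\rho\}]_{\mathfrak p}\le\frac{KR}{2n}\max\{1,E_t\}^\nu .$$
If $\beta\le\mathfrak p$, then also $\mathbb E[\psi(\hat e_t)\mid\mathcal A]\le\psi(E_t)$.

*Proof.* For $t<\rho$, we have $\|g_{t,i}\|\le GR+LR\hat e_t^{\,\nu}+\|\xi_{t,i}\|$. By the Minkowski and Jensen inequalities, the first bound at time $t$ implies the second at time $t$. The quantities $m_t$ and $\tau_{t,k}$ are $\mathcal A$-measurable. Hence (1) and the second bound at all earlier times imply the first bound at time $t$. Both follow by induction. The last claim follows by applying Jensen's inequality to each power in $\psi$. ∎

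Below, $D_t:=f(\bar x_t)-f^\star$ and $c_t:=\eta_t\psi(E_t)$.

*Proof of Theorem 3.1.* Let $\beta:=1+\nu$, $X_t:=\|\bar x_t-x^\star\|$, and $\rho:=\inf\{t:X_t>R\}$. Lemma B.1 applies with $G=L+\max_i\|\nabla f_i(x^\star)\|$. In particular, the envelope $E_t$ does not depend on $R$.

For $t<\rho$, we claim that
$$\langle\nabla f_i(z_{t,i}),\bar x_t-x^\star\rangle\ge f_i(\bar x_t)-f_i(x^\star)-L\min\{e_t^{1+\nu},Re_t^\nu\}.\tag{8}$$
For the first term of the minimum, write $z=z_{t,i}$ and add the two inequalities
$$\langle\nabla f_i(z),z-x^\star\rangle\ge f_i(z)-f_i(x^\star),$$
$$\langle\nabla f_i(z),\bar x_t-z\rangle\ge\langle\nabla f_i(\bar x_t),\bar x_t-z\rangle-Le_t^{1+\nu}\ge f_i(\bar x_t)-f_i(z)-Le_t^{1+\nu}.$$
For the second term, replace $\nabla f_i(z)$ by $\nabla f_i(\bar x_t)$ at a cost of $LRe_t^\nu$ and use convexity. The minimum in (8) is at most $R^2\psi(\hat e_t)$.

Let $V_t:=(1+X_t^2/R^2)^{\mathfrak p/2}-1\le X_t^2/R^2$. Apply Lemma 2.1(ii) in $\mathbb R^{d+1}$ to the vectors $(1,(\bar x_t-x^\star)/R)$ and $(0,-\eta_t\bar g_t/R)$. For $t<\rho$, the coefficient $\mathfrak p(1+X_t^2/R^2)^{\mathfrak p/2-1}$ lies in $[1/2,2]$. Using (8), we obtain
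$$\mathbb E[V_{(t+1)\wedge\rho}\mid\mathcal F_t]\le V_{t\wedge\rho}-\frac{\eta_tD_t}{2R^2}\mathbf 1\{t<\rho\}+Y_t,\tag{9}$$
where
$$Y_t:=2L\eta_t\psi(\hat e_t)+2(\eta_t/R)^{\mathfrak p}\,\mathbb E[\|\bar g_t\|^{\mathfrak p}\mid\mathcal F_t]\,\mathbf 1\{t<\rho\}.$$
Since $\psi(E_t)=E_t^\nu$ when $E_t>1$, Lemma B.1 gives
$$\mathbb E[Y_t\mid\mathcal A]\le b_t:=2Lc_t+2K^{\mathfrak p}(\eta_t^{\mathfrak p}+c_t^{\mathfrak p}).$$
Let $b:=\sum_tb_t$. Considering the cases $\Xi\le1$ and $\Xi>1$ separately gives
$$\min\{1,b\}\le C\Big(\sum_t\eta_t^{\mathfrak p}+\min\{1,\Xi\}\Big).$$
Since $\alpha_\beta\ge\alpha$, Lemma 3.1 yields $\mathbb E[\min\{1,b\}]\le C\sum_t\eta_t^\alpha$.

**Part (i).** By (9), the nonnegative variable
$$V_{T\wedge\rho}+\frac1{2R^2}\sum_{t<T\wedge\rho}\eta_tD_t$$
has conditional mean at most $X_0^2/R^2+b$ given $\mathcal A$. On the event $\sum_t\eta_tD_t>R^2$, its lower limit as $T\to\infty$ is at least $2/5$. Indeed, either $\rho<\infty$ and $V_\rho\ge\sqrt2-1$, or the second term eventually exceeds $1/2$. By Fatou's lemma, the conditional probability of this event is at most $\min\{1,\frac52(X_0^2/R^2+b)\}$. Taking expectations proves (i). The stated rate follows with $R^2=\max\{1,6X_0^2/\delta\}$.

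**Part (ii).** By Lemma 3.1, $b<\infty$ almost surely. Put $U_t:=\min\{V_{t\wedge\rho},2/5\}$. Jensen's inequality and (9) give $\mathbb E[U_{t+1}\mid\mathcal A]\le\mathbb E[U_t\mid\mathcal A]+b_t$. For every $t_0$, it follows that
$$\tfrac25\,\mathbb P(\rho<\infty\mid\mathcal A)\le\mathbb E\Big[\min\Big\{\tfrac25,\max_{t\le t_0}\frac{X_t^2}{R^2}\Big\}\Bigm|\mathcal A\Big]+\sum_{t\ge t_0}b_t .$$
Let $R\to\infty$ and then $t_0\to\infty$. This shows that $\sup_tX_t<\infty$ almost surely.

We now use the theorem of Robbins and Siegmund (1971). For nonnegative adapted sequences with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-W_t+Y_t$ and $\sum_tY_t<\infty$ almost surely, it states that $V_t$ converges and $\sum_tW_t<\infty$ almost surely. Apply it to (9), conditionally on $\mathcal A$, for every integer $R$. Almost surely, $X_t$ converges and $\sum_t\eta_tD_t<\infty$.

Since $\sum_t\eta_t=\infty$, some subsequence of $(\bar x_t)$ converges to a minimizer. The distance from $\bar x_t$ to each point of a countable dense set of minimizers converges almost surely, so the whole sequence converges.

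Finally, for $\delta>0$, Lemma B.1 gives
$$\mathbb P(e_t>\delta)\le\mathbb P(\rho<\infty)+\mathbb E[\min\{1,RE_t/\delta\}].$$
Letting $t\to\infty$ and then $R\to\infty$ shows that $e_t\to0$ in probability. ∎

### B.3 Proof of Theorem 3.3

Let $\beta:=2\nu\le\mathfrak p$, $\nabla_t:=\nabla f(\bar x_t)$, and $\rho:=\inf\{t:D_t>R^2\}$. Apply Lemma 2.1(i) to a step of length $R$ against the gradient. This gives $0\le D_t-R\|\nabla_t\|+LR^{1+\nu}$, so $\|\nabla_t\|\le(1+L)R$ for $t<\rho$. Lemma B.1 therefore applies with $G=\zeta(2+L)$.

Let $\tilde g_t:=\frac1n\sum_i\nabla f_i(z_{t,i})$, so that $\|\tilde g_t-\nabla_t\|\le Le_t^\nu$. Lemma 2.1 and the condition $1+\nu\le\mathfrak p$ give
$$\mathbb E[D_{t+1}\mid\mathcal F_t]\le D_t-\eta_t\langle\nabla_t,\tilde g_t\rangle+2L\eta_t^{1+\nu}\big(\|\nabla_t\|^{1+\nu}+(Le_t^\nu)^{1+\nu}+\sigma_n^{1+\nu}\big).$$
For $t<\rho$, Young's inequality and the bound on $\|\nabla_t\|$ give
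$$-\langle\nabla_t,\tilde g_t\rangle\le-\tfrac12\|\nabla_t\|^2+\min\{L^2e_t^{2\nu},(1+L)LRe_t^\nu\}\le-\tfrac12\|\nabla_t\|^2+CR^2\psi(\hat e_t),$$
$$2L\eta_t^{1+\nu}\|\nabla_t\|^{1+\nu}\le\tfrac14\eta_t\|\nabla_t\|^2+4L^2\eta_t^{1+2\nu}\|\nabla_t\|^{2\nu}\le\tfrac14\eta_t\|\nabla_t\|^2+CR^2\eta_t^{1+2\nu}.$$
By Lemma B.1,
$$\mathbb E\big[(\eta_te_t^\nu)^{1+\nu}\mathbf 1\{t<\rho\}\mid\mathcal A\big]\le R^2(\eta_tE_t^\nu)^{1+\nu}\le R^2\big(\eta_t^{1+2\nu}+c_t+c_t^{1+\nu}\big).$$
In the last step, $\eta_tE_t^\nu=c_t$ if $E_t>1$. If $E_t\le1$, then $(\eta_tE_t^\nu)^{1+\nu}\le\eta_t\cdot\eta_t^\nu E_t^\nu\le\eta_t(\eta_t^{2\nu}+E_t^{2\nu})$.

Put $b:=\sum_t(\eta_t^{1+2\nu}+c_t+c_t^{1+\nu})$. Summing over $t$ yields
$$\mathbb E\Big[D_{T\wedge\rho}+\frac14\sum_{t<T\wedge\rho}\eta_t\|\nabla_t\|^2\Bigm|\mathcal A\Big]\le D_0+2L\sigma_n^{1+\nu}\sum_t\eta_t^{1+\nu}+CR^2b .$$
On the event in the theorem, the variable on the left has lower limit at least $R^2$. Lemma 3.1 gives $\mathbb E[\min\{1,b\}]\le C\sum_t\eta_t^{\alpha'}$. We conclude as in Theorem 3.1(i).

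For the stated rate, take $\eta=cT^{-1/\min\{1+\nu,\,s/\nu\}}$ with $c$ small, take $R$ large, and choose $s$ sufficiently close to $\kappa$. ∎

### B.4 Lemmas for the lower bounds

Consider problem (2), and write $x_{t,i}=(u_{t,i},v_{t,i})$. The local step increases $v_{t,i}$ by
$$\pi_{t,i}:=\eta_t\Big[\varphi'\Big(\frac{2u_{t,i}-v_{t,i}}{w_{t,i}}\Big)+\varphi'\Big(\frac{-2u_{t,i}-v_{t,i}}{w_{t,i}}\Big)\Big]\ge0$$
and decreases it by $\eta_t\epsilon h'(v_{t,i}/w_{t,i})\in[0,\eta_t\epsilon]$. Let $\Pi_t:=\sum_{k<t}\sum_i\pi_{k,i}$. For $k\le t$,
$$\bar v_t-\bar v_k\ge\frac{\Pi_t-\Pi_k}n-\epsilon\sum_{k\le j<t}\eta_j,\qquad\bar v_t\le2+\frac{\Pi_t}n.\tag{10}$$

**Lemma B.2.** (i) For all $t$, we have $n\bar v_t\ge-(n^2+1)$ and $\max_iv_{t,i}\le n\bar v_t+n^2+1$.

(ii) If $v\ge1$, then $F_\epsilon(u,v)\ge\epsilon(v-\frac12)$ and $\|\nabla F_\epsilon(u,v)\|\ge\epsilon$.

*Proof.* (i) It suffices to show that $N_t:=\sum_i\max\{-v_{t,i},0\}\le n^2+1$. We have $N_0=0$. Mixing does not increase this sum, and the local steps increase it by at most $n\eta_t\epsilon\le1$.

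If $N_t\ge n^2$, some node has $v_{t,i}\le-n$. Since $w_{t,i}\le n$, this node has $\pi_{t,i}\ge\eta_t$ and $h'=0$. Its negative part falls by at least $\eta_t$, while the other nodes add at most $\eta_t$ in total. Thus $N_{t+1}\le N_t$ in this case.

(ii) The first bound follows from $h(v)=v-\frac12$. If $|u|\le\frac12$, then $\partial_vF_\epsilon=\epsilon$. Otherwise $|\partial_uF_\epsilon|\ge|u|^\nu\ge\frac12\ge\epsilon$. ∎

Let $\mathcal G_t$ be generated by the matrices and signs before round $t$. The next lemma shows that starvation produces large increases in $\Pi_t$.

**Lemma B.3.** Let $\kappa<s<\infty$ and $\gamma>0$. There is $C\ge1$, depending only on the network and $\nu,s,\gamma$, with the following property. Let $R\ge1$ and $\eta\in(0,1]$. Let $\ell\ge C\log(2R/\eta)$ be an integer with $\eta_{t+\ell-1}\ge\eta$. On the event $\max_iv_{t,i}\le R$:

(a) $\mathbb P(\Pi_{t+\ell}-\Pi_t\ge a\eta/4\mid\mathcal G_t)\ge C^{-1}(\eta/R)^s$.

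(b) If $\nu>0$, then $\mathbb P(\Pi_{t+\ell}-\Pi_t\ge R\mid\mathcal G_t)\ge C^{-1}(\eta R^{\nu-1})^{s/\nu}(\eta/R)^\gamma$.

In particular, for any fixed $\mu>\kappa/\nu$, the bound in (b) can be replaced by $C^{-1}(\eta/R)^\mu$.

*Proof.* We choose a target $M$, a weight level $\omega$, and an integer $k$. For (a), take $M:=a\eta/4$, $\omega:=M/R$, and $k:=0$. For (b), take
$$M:=R,\qquad k:=\Big\lceil\frac s{\nu\gamma}\Big\rceil,\qquad\Lambda:=\Big(\frac{2R}{a\eta}\Big)^{1/k},\qquad\omega^\nu:=\frac{a\nu\eta(2R)^{\nu-1}}{3\Lambda}.$$
In both cases,
$$\omega\le1,\qquad\omega R\le M,\qquad\eta(M/\omega)^\nu\ge M.$$
It suffices to show that $\Pi_{t+\ell}-\Pi_t\ge M$ with conditional probability at least $c\,\omega^s$.

**Step 1: starving a set.** Take a witness $(S,k_0,\theta)$ for $s$. Let $j$ be minimal with $\theta^j\le\omega/n$, and put $t_0:=t+jk_0$. Let $\mathcal E$ be the event that $j+k+1$ consecutive copies of the witness event occur from time $t$. It is independent of $\mathcal G_t$ and has probability at least $(\theta^{k+2}\omega/n)^s$. For large $C$, we have $t_0+k+1<t+\ell$.

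On $\mathcal E$, the set $S$ is starved in rounds $t,\dots,t_0+k$. By (5), for $i\in S$ and $t_0\le t'\le t_0+k+1$,
$$w_{t',i}\le\omega,\qquad v_{t',i}\le\omega R+\Pi_{t'}-\Pi_t .$$
Call an outcome in $\mathcal E$ *quiet* if $\Pi_{t+\ell}-\Pi_t<M$. A quiet outcome has $v_{t',i}\le2M$ for all these $i$ and $t'$. It also satisfies
$$|u_{t',i}|\le2M,\tag{11}$$
since otherwise $\pi_{t',i}\ge\eta(M/\omega)^\nu\ge M$.

**Step 2: reversing one sign.** Fix $i_0\in S$. Pair each outcome in $\mathcal E$ with the outcome obtained by reversing the sign of $\xi_{t_0,i_0}$. This pairing preserves conditional probability given $\mathcal G_t$. It suffices to show that two paired outcomes cannot both be quiet.

Suppose that they are. For $b>0$, define
$$\mathcal K(b):=\{0\}\cup\big\{(\delta_u,\delta_v):\delta_u\ge\max\{b,|\delta_v|\}\big\}.$$
Consider the differences between the vectors $x_{t',i}$, $i\in S$, in the two outcomes. With a suitable order of subtraction, at time $t_0+1$ they all lie in $\mathcal K(b_0)$, where $b_0:=2a\eta_{t_0}$. The difference at $i_0$ is nonzero. In case (a), $b_0>4M$, which contradicts (11).

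**Step 3: amplification in case (b).** Suppose that at a time $t'\in[t_0+1,t_0+k]$, the differences in $S$ lie in $\mathcal K(b)$ with $b\ge b_0$. A zero difference remains zero after the local step. At a node with a nonzero difference $(\delta_u,\delta_v)$, the difference of the vectors $\eta_{t'}g_{t',i}$ has the form
$$(\mathsf a+2\mathsf b_1+2\mathsf b_2,\ -\mathsf b_1+\mathsf b_2+\mathsf c).$$

The terms $\mathsf b_1$ and $\mathsf b_2$ come from $\varphi(\pm2u-v)$. They are nonnegative because $\varphi'$ is nondecreasing and $2\delta_u\pm\delta_v>0$. The term $\mathsf c$ comes from $h$ and satisfies $|\mathsf c|\le\eta_{t_0}\le\delta_u/(2a)$. The term $\mathsf a$ comes from $\varphi(u)+\varphi(-u)$. Writing $w=w_{t',i}$, the derivative of this function has slope at least $\nu(2R/w)^{\nu-1}$ on $[-2R/w,2R/w]$. By (11),
$$\mathsf a\ge\nu\eta\,w^{-\nu}(2R)^{\nu-1}\delta_u\ge3\Lambda\delta_u/a .$$
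After the local step, the new difference $(\delta_u',\delta_v')$ therefore satisfies
$$-\delta_u'\ge2\Lambda\delta_u/a+2(\mathsf b_1+\mathsf b_2),\qquad|\delta_v'|\le\delta_u+\frac{\delta_u}{2a}+\mathsf b_1+\mathsf b_2\le-\delta_u' .$$

Reverse the order of subtraction. The differences now lie in $\mathcal K(2\Lambda b/a)$. The set $S$ is starved and each mixing coefficient is zero or at least $a$, so after mixing they lie in $\mathcal K(2\Lambda b)$. The difference at $i_0$ remains nonzero because the diagonal is positive.

After $k$ rounds, the difference at $i_0$ has $\delta_u\ge(2\Lambda)^kb_0\ge2^k\cdot4R>4M$. This contradicts (11). ∎

### B.5 Proof of Proposition 3.1

Fix $s>\kappa$ and an integer $j\ge2$. For large $T$, apply Lemma B.3(b) with $t=0$, $\ell=T$, $\eta=1/T$, $R=T^j$, and $\gamma=1/2$. With probability at least $cT^{-s-(j+1)/2}$, inequality (10) gives $\bar v_T\ge(T^j-T)/n$. By Lemma B.2(ii),
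$$\mathbb E[f(\bar x_T)-f^\star]\ge cT^{(j-1)/2-s}.$$
Since $j$ is arbitrary, the claim follows. ∎

### B.6 Proof of Theorem 3.2

**Part (i).** Use problem (2) with $\epsilon=1/n$. Fix $\mu\in(\kappa/\nu,1)$ and $q\in(1,1/\mu)$. Let $T_j$ be the first time at which $\sum_{t<T_j}\eta_t\ge2^j$.

For large $j$, there is an integer $T\in(2^{j-1},T_j]$ with $\eta_{T-1}\ge\eta:=2^jT^{-q}$. Otherwise we would have
$$\sum_{t<T_j}\eta_t\le2^{j-1}+2^j\sum_{T>2^{j-1}}T^{-q}<2^j.$$
Put $R:=2^{j+3}$, so that $R/\eta=8T^q$. For large $j$, (10) and Lemma B.2(i) give $\max_iv_{t,i}\le R$ as long as $\Pi_t<2^{j+2}$.

Apply Lemma B.3(b) to consecutive blocks of length $\mathcal O(\log T)$ in $[0,T)$. This gives
$$\mathbb P(\Pi_{T_j}<2^{j+2})\le\exp\big(-cT^{1-q\mu}/\log T\big).$$
These bounds are summable in $j$ because $T>2^{j-1}$. By the Borel–Cantelli lemma, almost surely $\Pi_{T_j}\ge2^{j+2}$ for all large $j$. For $T_j\le t<T_{j+1}$, (10) then gives $\bar v_t\ge2^{j+1}/n$. Lemma B.2(ii) shows that $f(\bar x_t)\to\infty$.

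**Part (ii), when $r>1-1/\mathfrak p$.** Take $f_i(u,v)=T^{-r}h(v)$ and $x_0=(0,2)$. Let the oracle return $2nT\,\nabla f_i$ with probability $1/(2nT)$ and zero otherwise. The $\mathfrak p$-th moment of its noise is at most $T^{-r\mathfrak p}((2nT)^{\mathfrak p-1}+1)$, which is at most $1$ for large $T$. With probability at least $1/2$, all $nT$ replies are zero. The iterates then stay at $x_0$, where the gap is $\frac32T^{-r}$.

**Part (ii), when $r>\kappa/(1+\kappa)$ or $r>1-\nu/\kappa$.** Use problem (2) with $\epsilon=T^{-r}$, where $T$ is large enough that $\epsilon\le\min\{1/n,1/4\}$. By Lemma B.2(ii), it suffices to show that $\bar v_t\ge1$ for all $t\le T$ with probability $1-o(1)$, uniformly over schedules.

For $t_1<T$, let $t_2\le T$ be minimal with $\epsilon\sum_{t_1\le t<t_2}\eta_t\ge1/2$, if such a time exists. This sum is then at most $1$. Let $\mathcal E_{t_1}$ be the event that $\bar v_t\in[1,2]$ throughout $[t_1,t_2]$.

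Suppose that $\bar v_t$ first falls below $1$ at a time $t^*\le T$. Let $t'$ be the last earlier time with $\bar v_{t'}\ge2$. By (10), $\epsilon\sum_{t'\le t<t^*}\eta_t>1$. Removing the first and last terms leaves more than $1/2$, so $\mathcal E_{t'+1}$ occurs. It is therefore enough to prove that $\mathbb P(\mathcal E_{t_1})=o(1/T)$ uniformly in $t_1$. Note that (10) gives
$$\Pi_{t_2}-\Pi_{t_1}\le2n\quad\text{on }\mathcal E_{t_1}.\tag{12}$$

Since $\sum_{W\le T}1/W\le1+\log T$, there is $W\le t_2-t_1$ such that $\eta:=\eta_{t_1+W-1}$ satisfies
$$W\eta\ge\frac{T^r}{2(1+\log T)}.$$
In particular, $\eta\ge T^{r-1-o(1)}$ and $W\ge T^{r-o(1)}$. Put $R:=(n+1)^2$. By Lemma B.2(i), the hypothesis of Lemma B.3 holds whenever $\bar v_t\le2$.

Take $\lfloor W/\ell\rfloor$ consecutive blocks of length $\ell=\mathcal O(\log T)$ in $[t_1,t_1+W)$. Call a block *successful* if $\bar v>2$ at its start, or if its increment of $\Pi$ reaches the target in Lemma B.3. Let $\mathsf m$ be the number of blocks times the probability bound in that lemma. The number of successes dominates a binomial variable with mean $\mathsf m$. It is therefore below $\mathsf m/2$ with probability at most $\exp(-\mathsf m/8)$.

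- If $r>\kappa/(1+\kappa)$, choose $s>\kappa$ with $r>s(1-r)$, and use Lemma B.3(a). Then $\mathsf m\ge\mathsf m\eta\ge T^{r-s(1-r)-o(1)}$. By (12), there are at most $8n/(a\eta)<\mathsf m/2$ successes on $\mathcal E_{t_1}$ for large $T$.
- If $r>1-\nu/\kappa$, choose $\mu$ with $\max\{1,\kappa/\nu\}<\mu<1/(1-r)$, and use Lemma B.3(b). Then $\mathsf m\ge cW\eta^\mu/\ell\ge T^{1-(1-r)\mu-o(1)}$. Since $R>2n$, there are no successes on $\mathcal E_{t_1}$.

In both cases, $\mathbb P(\mathcal E_{t_1})\le\exp(-T^c)$ for large $T$. ∎

### B.7 Proof of Theorem 3.4

Give every node the objective $F_{1/n}(u,v)+T^{-r/2}h(y)$. Start at $(0,2,1+T^{r/2})$, and keep the random signs in the first coordinate. The first two coordinates evolve as in problem (2).

If $\eta\le T^{r-1}$, the average of the third coordinate moves by at most $T^{r/2}$ in $T$ rounds. It stays at least $1$, so $\|\nabla f(\bar x_t)\|^2\ge T^{-r}$ for all $t<T$.

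Now suppose that $\eta>T^{r-1}$. Put
$$W:=\lceil n^2T^{1-r}\rceil,\qquad H:=1+2\eta W,\qquad R:=nH+n^2+1 .$$
Then $R/\eta\le CT^{1-r}$. Fix $\mu\in(\kappa/\nu,1/(1-r))$, and take consecutive blocks of length $\ell=\mathcal O(\log T)$ in $[0,T/2]$. For large $T$, we have $\ell\le W\le T/2$.

Suppose that a block starts at a time $t$ with $\bar v_t\le H$. By Lemmas B.2(i) and B.3(b), its increment of $\Pi$ is at least $R$ with conditional probability at least $cT^{-(1-r)\mu}$. In that event, (10) and Lemma B.2(i) give
$$\bar v_{t+\ell}\ge-\frac{n^2+1}n+\frac Rn-\ell\eta\ge1+\eta W .$$
There are at least $cT/\log T$ blocks, and $(1-r)\mu<1$. Hence, with probability $1-o(1)$, some $t\le T/2$ has $\bar v_t\ge1+\eta W$.

By (10), $\bar v$ then stays at least $1$ for $W$ consecutive rounds before $T$. Lemma B.2(ii) gives
$$\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|^2\ge\frac W{n^2T}\ge T^{-r}.\qquad∎$$

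### B.8 Proof of Proposition 3.2

Fix $t$ and $i$, and let $t'\le t$ be the last time with $w_{t',i}\ge\theta_0$. Then
$$\|z_{t,i}-\bar x_t\|\le\frac{\|\Delta_{t'}\|_1}{\theta_0}+\sum_{t'\le k<t}\eta_k\|\bar g_k\|.$$
An entrywise positive block of length $B$ leaves every weight at least $na^B\ge\theta_0$. Thus no such block ends in $(t',t]$. It follows that $\tau_{t,k}=\tau_{t',k}$ for $k<t'$ and $\tau_{t,k}=1$ for $t'\le k<t$.

Inequality (4) holds regardless of where the gradients are evaluated. It now gives (1) with $m_t$ replaced by the constant $\theta_0$. The proofs of Lemma 3.1 and Theorems 3.1 and 3.3 use $m_t$ only through (1) and its negative moments. They therefore apply for every $s>\nu$. ∎
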